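# MINIMUM SPANNING TREES WITH DISCOUNTED RANDOM COSTS: EXISTENCE AND DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimum spanning trees (MSTs) of infinite graphs in which an edge between layers $n$ and $n+1$ costs $\beta^nU$. Here $0<\beta<1$, and the labels $U$ are i.i.d., nonnegative, bounded, and atomless. For every such discount factor and label distribution, we prove that the orthant $\mathbb N^d$ almost surely has an MST if $d\le3$ and almost surely has none if $d\ge4$. More generally, on $\mathbb Z^k\times\mathbb N^{d-k}$ with $d\ge2$, the layered greedy algorithm of Ryan, Smith, and Epelman converges to a forest with exactly $2^k$ components if $d\le3$ and infinitely many if $d\ge4$. On these lattices, the final status of each edge can be certified after a look-ahead with exponential tails. We also consider the forward half of a Cayley graph whose generators each advance time by one period. If this half is connected, then it almost surely has a spanning tree that no edge exchange improves exactly when the group has at most cubic growth.

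**Key words.** minimum spanning trees, infinite graphs, discounting, invasion percolation, renewal structure

**MSC codes.** 90C27, 90C35, 60K35

## 1. Introduction.

An infinite graph need not have a minimum spanning tree, because cheaper and cheaper trees may postpone a connection forever. Ryan, Smith, and Epelman [12] proposed the *layered greedy algorithm*, which computes the MSTs of growing balls around a root. For locally finite graphs with summable, distinct costs, they proved that an MST exists and is the limit of these iterates, provided that each edge lies on only finitely many cycles. They also gave error bounds for discounted costs, and they asked what governs existence when the finite cycle property fails.

That property fails at every edge of a lattice. Their theory therefore does not say whether the discounted problem on a square grid has a solution. For arbitrary discounted costs, both outcomes occur on $\mathbb N^d$ for every $d\ge2$ (Example 1). We study typical costs instead, by setting

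$$c(e)=\beta^{h(e)}U_e. \tag{1.1}$$

Here $h(e)$ is the period of the edge $e$, and $0<\beta<1$. The labels $U_e$ are i.i.d. with a bounded, atomless distribution on $[0,\infty)$, such as the uniform distribution on $[0,1]$. On a lattice, $h$ is the distance from the origin, and (1.1) is a random instance of the discounting condition in [12, Assumption 3(i)]. Three questions arise.

(Q1) Does a typical discounted instance on a lattice have an MST?

(Q2) Which feature of the network decides this? Do the discount factor and the label distribution matter?

(Q3) How far ahead must the layered greedy algorithm look before it can commit to an edge?

Our main result, Theorem 7.2, answers (Q1). **The orthant $\mathbb N^d$ almost surely has an MST when $d\le3$, and almost surely has none when $d\ge4$.** The full lattice $\mathbb Z^d$ almost surely has none for any $d\ge2$. There, every minimizing sequence of trees converges to a forest with four components if $d=2$, eight if $d=3$, and infinitely many if $d\ge4$. These statements hold for every $\beta$ and every label distribution allowed in (1.1).

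Theorem 7.1 answers (Q2) for *homogeneous networks*. These are the connected forward halves of Cayley graphs whose generators each advance time by one period. Their total cost is usually infinite, so optimality means that no edge exchange lowers the cost. An optimal tree exists almost surely if the group has at most cubic growth, and almost surely does not exist otherwise. For the time-expanded network of a Cayley graph, the criterion is recurrence of simple random walk (Corollary 8.1).

Theorem 4.3 answers (Q3) on the lattices above, whether or not an MST exists. It gives a finite test that certifies the final status of an edge. The probability that the test is inconclusive decays exponentially in the look-ahead.

Existence turns on whether runs of Prim's algorithm from different nodes meet. A run remembers its whole boundary and may resume from any part of it. When $\beta$ is close to $1$, it also behaves like undiscounted invasion percolation over long distances. We show that it nevertheless splits into independent pieces whose sizes have all moments. Until two runs touch, their relative position is then a symmetric random walk, which on a lattice has dimension $d-1$.

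**Related work.** Ivanov and Tuzhilin [6] give deterministic conditions for the existence of MSTs on infinite metric spaces. The limit forest used below is the minimal spanning forest of Alexander [1] and Lyons, Peres, and Schramm [8]. With undiscounted i.i.d. costs, it is connected on $\mathbb Z^2$ [1, 3] and on slabs [11], and it is disconnected in high dimensions [17]. The predicted critical dimension in that setting is six [7]. Our results do not address $\beta=1$. They show that with any geometric discounting, however mild, connectivity already fails in dimension four.

After taking logarithms, Prim's algorithm with costs (1.1) becomes invasion percolation in a destabilizing gradient. Meakin, Feder, Frette, and Jøssang [9] studied this process by simulation and scaling arguments, and described it as a directed random walk of blobs. Proposition 5.2 proves a version of that picture for our networks.

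The closest rigorous analogue of our dichotomy is the theorem of Gangopadhyay, Roy, and Sarkar [4] on drainage networks, whose paths move only forward. We borrow the form of our renewal times from Sznitman and Zerner [14]. Comparison with independent copies has been used for invasions [10] and for walks in a common environment [2]. The main new estimates are in Section 3. They make these methods applicable to Prim's algorithm for all $\beta<1$.

**Organization of the paper.** Section 2 defines the problem, and Section 3 studies runs of Prim's algorithm. Section 4 reduces existence to the meeting of runs and proves the lock-in bound. Section 5 constructs the renewal structure, and Section 6 decides when runs meet. The main theorems are proved in Section 7 and applied in Section 8. Section 9 concludes.

## 2. The discounted spanning tree problem.

**2.1. Basic definitions.** Let $G=(\mathcal V,\mathcal E)$ be a countable graph with a *height* function $h:\mathcal V\to\mathbb N=\{0,1,\dots\}$. Write $G_n$ and $G_{\ge n}$ for the subgraphs induced by the nodes of height at most $n$ and at least $n$, respectively.

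ASSUMPTION 1. *Degrees are at most $\Delta$, and the endpoints of every edge have consecutive heights. There is an injective map $x\mapsto x^+$ taking each node to a neighbor of greater height.* ◁

The height of an edge is that of its lower endpoint. The *lower edges* of $x$ are those joining it to height $h(x)-1$. A path is *rising* if each step increases the height, and *vertical* if each step has the form $x\to x^+$.

ASSUMPTION 2. *Costs are given by (1.1), where $0<\beta<1$ and the labels are i.i.d., nonnegative, bounded, and atomless.* ◁

We rescale so that the essential supremum of $U$ is $1$. Almost surely, all costs are positive and distinct, and

$$h(e)\ge n\quad\Longrightarrow\quad c(e)<\beta^n. \tag{2.1}$$

We work on this event throughout. Let $\mathcal U_n$ be the $\sigma$-field generated by the labels of edges of height less than $n$.

ASSUMPTION 3. *The graph $G_{\ge n}$ is connected for every $n\ge0$.* ◁

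**2.2. Two families of networks.** For $d\ge2$ and $0\le k\le d$, the *lattice* $\mathbb L_{d,k}$ is the nearest-neighbor graph on $\mathbb Z^k\times\mathbb N^{d-k}$, with $h(x)=\|x\|_1$. Assumption 1 holds with $x^+=x+e_1$ if $x_1\ge0$ and $x^+=x-e_1$ otherwise.

The nodes of heights $n$ and $n+1$ induce a connected graph. Within the positive orthant, this follows from the moves $x\to x+e_i\to x+e_i-e_j$. The other orthants are symmetric, and adjacent closed orthants share a node of height $n$. Thus Assumption 3 holds. Costs on $\mathbb L_{d,k}$ are summable.

Next, let $\Gamma$ be a group with identity $o$ and a finite generating set $A$. Suppose that a homomorphism $h:\Gamma\to\mathbb Z$ equals $1$ on $A$. Form the graph with nodes $\{x:h(x)\ge0\}$ and edges $\{x,xa\}$ for $a\in A$. If this graph is connected, we call it a *homogeneous network*.

Assumption 1 holds with $x^+=xa_0$ for a fixed $a_0\in A$. Left multiplication by a node $x$ maps $G$ onto $G_{\ge h(x)}$, so Assumption 3 holds too. This map preserves the law of the costs up to a common factor. An example is the half-space $\mathbb H_d=\{x\in\mathbb Z^d:\sum_i x_i\ge0\}$, with $A=\{e_1,\dots,e_d\}$.

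**2.3. Formal statement of the problem.** For summable costs, an *MST* is a spanning tree attaining
$$c^\star=\inf\{c(T):T\text{ is a spanning tree of }G\}.$$
For general costs, a spanning tree is *exchange-optimal* if replacing one of its edges by a cheaper edge never gives a spanning tree. Let $F$ be the forest on $\mathcal V$ consisting of the edges that are not the most expensive edge of any cycle. The following fact is standard.

PROPOSITION 2.1. *For distinct costs, an exchange-optimal tree exists if and only if $F$ is connected, and it then equals $F$.*

*Proof.* Let $T$ be exchange-optimal. An edge outside $T$ is the most expensive on its fundamental cycle, so it is outside $F$. An edge of $T$ is the cheapest in its fundamental cut, so it is in $F$.

Conversely, suppose $F$ is a spanning tree and $e\notin F$. The most expensive edge on the fundamental cycle of $e$ is outside $F$, and so equals $e$. ∎

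EXAMPLE 1. *On $\mathbb N^d$ with $d\ge2$, take distinct labels in $(\beta,1)$. Higher edges are then always cheaper, and $F$ joins each node to its cheapest upper neighbor. If this neighbor is always $x+e_1$, then $F$ is disconnected. If it is obtained by increasing the first smallest coordinate, then $F$ is connected. With i.i.d. labels in $(\beta,1)$, the paths of $F$ are coalescing random walks. This description fails for general labels, including uniform labels on $[0,1]$.* ◁

## 3. Prim's algorithm under discounting.

This section uses only Assumptions 1 and 2. The letters $C$ and $\lambda$ denote positive constants that may change from line to line.

The *run* from $u$ starts with $v_0=u$. At step $t$, it adds the cheapest edge leaving $\{v_0,\dots,v_{t-1}\}$ and the new endpoint $v_t$. Put
$$I(u)=\{v_0,v_1,\dots\},\qquad \tau_n=\inf\{t:h(v_t)\ge n\}.$$
Choosing $v_t$ requires *inspecting* only the edges incident to $v_0,\dots,v_{t-1}$. The labels, listed in order of first inspection, are i.i.d.

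An infinite path leaves every finite set. This gives the following principle.

(P) *Once a run contains the first node of an infinite path whose edges all cost less than $b$, every edge that it adds later costs less than $b$.*

**3.1. Progress and backtracking.** Choose $\theta>0$ with $p:=\mathbb P(U<\theta)=1/(4\Delta)$, and an integer $M\ge1$ with $\beta^M\le\theta$. Call an edge *cheap* if its label is less than $\theta$. In the next two lemmas, the constants depend only on $\Delta$, $\beta$, and the label distribution.

LEMMA 3.1. *Every run satisfies $\mathbb P(\tau_n>t)\le Ce^{Cn-\lambda t}$. In particular, $\mathbb E\tau_n\le C(n+1)$.*

*Proof.* A *$j$-column* is a vertical path of $M$ edges starting at height $j$. It is *open* if all its edges are cheap. By (2.1), the infinite vertical path from any node of an open $j$-column has all costs below $\theta\beta^j$. By (P), once the run has met such a column, every edge of height $j$ that it adds is cheap.

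Let $N_j$ count the $j$-columns met by the run up to and including the first open one, or all those met if none is open. If the run adds a non-cheap edge of height $j$, then the lower endpoint of that edge is the base of one of these columns. Hence it adds at most $\Delta N_j$ such edges.

Fix a residue class of $j$ modulo $M+1$. The columns in this class are node-disjoint. When the run first meets one of them, none of its edges has been inspected. It is therefore open with conditional probability $p^M$, even given the labels of all columns in the class that were met earlier. So the $N_j$ in one class are dominated by independent geometric variables. Hölder's inequality over the $M+1$ classes gives, for small $\lambda$,

$$\mathbb E\exp\Big(\lambda\sum_{j<n}N_j\Big)\le e^{Cn}. \tag{3.1}$$

If $\tau_n>t$, the first $t$ added edges have height less than $n$. Then either $\Delta\sum_{j<n}N_j\ge t/2$, or at least $t/2$ of the first $\Delta t$ inspected edges are cheap. By (3.1), the first event has probability at most $e^{Cn-\lambda t}$. The second has probability at most $e^{-\lambda t}$, because the number of these cheap edges is binomial with mean $t/4$. ∎

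LEMMA 3.2. *The probability that a run adds a node of height $0$ after time $\tau_n$ is at most $Ce^{-\lambda n}$.*

*Proof.* We may assume $n>M$. Suppose that $h(v_t)=0$ and $\tau_m\le t<\tau_{m+1}$, where $m\ge n$. Let $i$ be the last step at which an edge of cost at least $\beta^m$ is added, with $i=0$ if there is none. By (P) and (2.1), $i\le\tau_m$.

Every edge leaving $\{v_0,\dots,v_{i-1}\}$ costs at least $\beta^m$. Hence the edges added after step $i$ connect $v_i,v_{i+1},\dots$ to one another. In particular, a path with costs below $\beta^m$ joins $v_t$ to $v_{\tau_m}$. Its first $m-M$ edges have height less than $m-M$, so they are cheap. Thus, before time $\tau_{m+1}$, the run enters a cluster of cheap edges with more than $m-M$ nodes.

Now reveal all edges incident to a cheap cluster as soon as the run enters it. Given the revealed labels, the next new cluster is a Bernoulli$(p)$ percolation cluster in the graph with the earlier clusters removed. Its size is dominated by the total progeny of a branching process with Binomial$(\Delta,p)$ offspring. This has exponential tails, since $\Delta p=1/4$.

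The entry node, and whether it precedes time $\tau_{m+1}$, are known before its cluster is revealed. The required probability is therefore at most
$$\sum_{m\ge n}\mathbb E\tau_{m+1}\cdot Ce^{-\lambda(m-M)}.$$
Lemma 3.1 completes the proof. ∎

**3.2. Restarting and steering a run.** For $n\ge h(u)$, the *tip* at height $n$ is $X_n=v_{\tau_n}$. The run up to time $\tau_n$ is $\mathcal U_n$-measurable. For $n>h(u)$, the tip was reached through one of its lower edges, which was then the cheapest edge available. Consequently:

(T) *Every edge of height less than $n$ leaving $\{v_0,\dots,v_{\tau_n}\}$ costs at least as much as the cheapest lower edge of $X_n$.*

A node is *clean* if all its lower edges have labels greater than $\beta$. Nodes of height $0$ are clean. The *upper run* from $x$ is the run from $x$ in $G_{\ge h(x)}$, which is independent of $\mathcal U_{h(x)}$. It *returns* if it adds a second node of height $h(x)$. Let $D_x$ be the event that it never returns. Let $J(x)$ be its set of nodes up to and including the first return, or its whole node set on $D_x$.

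Fix $s\in(\beta,1)$ such that $\mathbb P(\beta<U\le s)$ and $\mathbb P(U>s)$ are both positive.

LEMMA 3.3. *(a) From a clean tip $x$, a run continues as the upper run from $x$, up to and including the first return. In particular, it contains $J(x)$.*

*(b) Take $r$ rising paths of length $m\ge1$ that start at height $n$ and are disjoint except possibly at their last nodes. There is an event on which the upper run from the start of each path begins by following that path, and the last nodes are clean. This event depends only on edges of height in $[n,n+m)$ incident to the paths. For fixed $r$ and $m$, its probability is bounded below by a positive constant.*

*Proof.* (a) Put $n=h(x)$. By (T), all boundary edges of height less than $n$ cost more than $\beta^n$. By (2.1), they lose to every edge of $G_{\ge n}$. No further edge of height less than $n$ joins the boundary before a return.

(b) Require labels in $(\beta,s]$ on the paths, and labels above $s$ on the other specified edges. At a path node of height $j$, the next path edge costs at most $s\beta^j$. The other boundary edges of height $j$ cost more than $s\beta^j$, and those of smaller height cost more than $\beta^j$. All lower edges of a last node have labels above $\beta$. ∎

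We refer to the event in (b) as *steering* along the paths.

LEMMA 3.4. *Consider the runs from $r$ fixed nodes. Call a height clean if it exceeds the starting heights and all $r$ tips at that height are clean. There is $\delta>0$ such that, with probability at least $1-Ce^{-\lambda n}$, at least $\delta n$ of the heights $1,\dots,n$ are clean. The constants may depend on $r$ and the starting heights. In particular, almost surely infinitely many heights are clean.*

*Proof.* By Lemma 3.1, choose an integer $K$ with $\mathbb P(\tau_n\ge Kn)\le Ce^{-\lambda n}$. Choose $\eta\in(0,s)$ with $0<\mathbb P(U\le\eta)\le1/(8r\Delta K)$. Call a height above the starting heights *ready* if all lower edges of its tips have labels above $\eta$. Readiness of $j$ is $\mathcal U_j$-measurable.

If $\tau_n<Kn$, the lower edges of the tips up to height $n$ are among the first $\Delta Kn$ edges inspected by the run. Except with exponentially small probability, at most $n/(4r)$ of these have labels at most $\eta$. Thus, for large $n$, at least $n/2$ heights up to $n$ are ready, with probability at least $1-Ce^{-\lambda n}$.

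Fix $m\ge1$ with $\beta^m\le\eta$. At a ready height $j$, consider the vertical paths of length $m$ from the tips. Any two are equal or disjoint. Let $E_j$ be the event that

- the first $m-1$ edges of each path have labels at most $\eta$;
- the last edge of each path has its label in $(\beta,s]$;
- all other edges of height in $[j,j+m)$ incident to the paths have labels above $s$.

Then $E_j\in\mathcal U_{j+m}$ and $\mathbb P(E_j\mid\mathcal U_j)\ge q$ for a constant $q>0$.

By (T), the boundary edges of height less than $j$ cost more than $\eta\beta^{j-1}$. On $E_j$, every path edge costs less than this. Each path edge is also cheaper than every edge in the third item of equal or smaller height. So the runs climb the paths, and $j+m$ is clean.

Within one residue class modulo $m$, the trials $E_j$ at successive ready heights each succeed with conditional probability at least $q$. Some class contains at least $n/(2m)$ ready heights up to $n$. A binomial tail bound for each class now gives at least $qn/(4m)$ clean heights up to $n+m$, except with probability $Ce^{-\lambda n}$. Replace $n$ by $n-m$. ∎

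## 4. The limit of the layered greedy algorithm.

From now on, Assumptions 1–3 hold.

**4.1. Reduction to the meeting of runs.** The next lemma is a form of known facts about invasion [1], [8, Propositions 3.3 and 3.4]. We include the proof for our setting.

LEMMA 4.1. *Almost surely, every edge of $F$ is the cheapest edge of a finite cut. Moreover, two nodes $u,v$ lie in the same component of $F$ if and only if $I(u)\cap I(v)\ne\emptyset$.*

*Proof.* Every edge added by a run is the cheapest edge of a cut, so it belongs to $F$. Runs that meet therefore lie in one component.

Let $e=\{x,y\}\in F$. Then $x$ and $y$ lie in different clusters of edges cheaper than $e$. For large $n$, a single such cluster contains $G_{\ge n}$. Thus the cluster $K$ of one endpoint, say $x$, has bounded height. The run from $x$ cannot leave $K$ before exhausting it, so $K$ is finite by Lemma 3.1. The cheapest edge leaving $K$ is $e$, which proves the first claim.

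The run from $x$ first exhausts $K$ and then adds $e$. It then makes the same choices as the run from $y$, for as long as the latter chooses edges cheaper than $e$. If the run from $y$ ever adds $e$, it next exhausts $K$, and from then on the two runs agree. Hence $I(x)\mathbin{\triangle}I(y)\subseteq K$. Following a path in $F$, we see that runs in the same component differ by a finite set. Since runs are infinite, they meet. ∎

PROPOSITION 4.2. *On $\mathbb L_{d,k}$, almost surely every sequence of spanning trees with costs tending to $c^\star$ converges edge by edge to $F$. Hence $c^\star=c(F)$, and an MST exists if and only if $F$ is connected. In that case $F$ is the unique MST.*

*Proof.* If $e\notin F$, fix a cycle on which $e$ is most expensive. A spanning tree containing $e$ can exchange it for another edge of that cycle. If $e\in F$, fix a finite cut in which $e$ is cheapest. A spanning tree omitting $e$ can exchange another edge of that cut for $e$.

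In both cases, the saving is at least a positive amount that does not depend on the tree. So every tree with cost close enough to $c^\star$ agrees with $F$ on $e$. Dominated convergence gives $c^\star=c(F)$. The remaining claims follow by considering constant sequences. ∎

**4.2. Certified lock-in.** On $\mathbb L_{d,k}$, the $n$th iterate $T^n$ of the layered greedy algorithm is the MST of $G_n$. For $n>h(e)$, call the edge $e$ *settled at $n$* if at least one of the following holds:

(i) some endpoint of $e$ is not joined to height $n$ by a path of edges cheaper than $e$;

(ii) $c(e)\ge\beta^n$.

Both conditions can be checked in $G_n$.

THEOREM 4.3. *On $\mathbb L_{d,k}$, under Assumption 2, if $e$ is settled at $n$, then $T^m$ and $F$ agree on $e$ for all $m>n$. For every edge $e$ and every $t\ge1$,*
$$\mathbb P\big(e\text{ is not settled at }h(e)+t\big)\le4^{M-t}.$$
*In particular, $T^n$ converges edge by edge to $F$ almost surely.*

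*Proof.* In case (i), the endpoint has the same cluster of cheaper edges in $G_m$ as in $G$. This cluster determines whether $e\in T^m$ and whether $e\in F$.

Suppose that (i) fails and (ii) holds. The edges between heights $n$ and $n+1$ form a connected graph and are cheaper than $e$. Thus $e$ is the most expensive edge of a cycle in $G_{n+1}$, and it lies in neither $T^m$ nor $F$.

Finally, let $t>M$ and suppose that $e$ is not settled at $n=h(e)+t$. Then a path with costs below $\beta^n$ joins the lower endpoint of $e$ to height $n$. Its first $t-M$ edges have height less than $n-M$, so they are cheap. A union bound over paths gives the bound $(\Delta p)^{t-M}=4^{M-t}$. ∎

For uniform labels, one can take $M=\lceil\log(8d)/\log(1/\beta)\rceil$.

## 5. The renewal structure of a run.

In this section and the next, $G$ is a homogeneous network. Let $D_x^m$ be the event that the upper run from $x$ reaches height $h(x)+m$ before returning.

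LEMMA 5.1. *The probability $\rho=\mathbb P(D_x)$ is positive, and $\mathbb P(D_x^m\setminus D_x)\le Ce^{-\lambda m}$.*

*Proof.* By translation, take $x=o$. The second claim is Lemma 3.2.

For the first, steer the run along a vertical path of length $m$, ending at $y$. Form $G'$ by deleting all edges of height less than $m$ incident to this path, and all path nodes except $y$. Since $x\mapsto x^+$ is injective, $G'$ satisfies Assumption 1. Its labels are independent of the steering event.

On that event, the deleted edges cost more than $\beta^m$. By (P), the run continues as the run from $y$ in $G'$. By Lemma 3.2 for $G'$, this run visits height $0$ with probability at most $Ce^{-\lambda m}$. For large $m$ this is less than $1$. ∎

Take $r\in\{1,2\}$ runs from $o$, each with its own independent labels. Let $\widehat{\mathbb P}$ be their law conditioned on the event $D$ that none of them returns. A height $n\ge1$ is a *renewal* if, for each run, the tip $X_n$ is clean and $D_{X_n}$ occurs. Write $R_1<R_2<\cdots$ for the renewals, and put $R_0=0$.

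The $i$th *piece* of a run is its sequence of nodes from $X_{R_{i-1}}$ to $X_{R_i}$. Under $\widehat{\mathbb P}$, Lemma 3.3(a) shows that this piece consists of exactly those nodes of the run with heights in $[R_{i-1},R_i]$. When speaking of the law of a piece, we translate it to start at $o$. Its last node is then its *displacement*.

PROPOSITION 5.2. *Under $\widehat{\mathbb P}$, there are almost surely infinitely many renewals, and the successive $r$-tuples of pieces are i.i.d. The number of nodes in a piece has finite moments of all orders. Every $r$-tuple of one-edge pieces $(o,a)$, $a\in A$, has positive probability.*

*Proof.* We first bound $R_1$ under $\mathbb P$. Lemma 3.4 applies to the disjoint union of $r$ copies of $G$. Put $m=\lceil\sqrt n\rceil$. Let $j_1$ be the first clean height, and let $j_{i+1}$ be the first clean height that is at least $j_i+m$. Except with probability $Ce^{-\lambda n}$, at least $\lfloor\delta n/m\rfloor$ of these stopping times are at most $n$.

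At each $j_i$, test whether $D^m_x$ occurs at every tip $x$. The test is decided by the labels below height $j_i+m$, and it succeeds with conditional probability at least $\rho^r$. A successful test gives a renewal unless $D_x^m\setminus D_x$ occurs at a tip. By Lemma 5.1,
$$\mathbb P(R_1>n)\le Ce^{-\lambda n}+(1-\rho^r)^{\lfloor\delta n/m\rfloor}+rnCe^{-\lambda m}.$$
This decays faster than every power of $n$. So does $\mathbb P(\tau_n\ge Kn)$ for large $K$, by Lemma 3.1. Hence $\tau_{R_1}$ has all moments under $\mathbb P$, and therefore under $\widehat{\mathbb P}$.

If $n$ is a renewal, every run stays above height $n$ after its time $\tau_n$. Whether $D$ occurs, and whether an earlier clean height is a renewal, can then be read from the runs up to these times. Thus
$$D\cap\{R_1=n\}=B_n\cap\{D_{X_n}\text{ occurs for each run}\}$$
for an event $B_n\in\mathcal U_n$ on which the tips are clean.

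Given $\mathcal U_n$, the translated upper runs from the tips are fresh independent runs from $o$. So under $\widehat{\mathbb P}$, given the first pieces, the translated remainders together with their renewals again have law $\widehat{\mathbb P}$. Induction gives the i.i.d. property.

For the last claim, steer each run along its prescribed edge $(o,a)$ and require $D_a$. ∎

## 6. When two runs meet.

**6.1. Some preliminaries.** Two node sets are *separated* if they are disjoint and no edge joins them. A *record* of a run is a finite initial sequence of its nodes, each marked as clean or not clean.

LEMMA 6.1. *Prescribe records with pairwise separated node sets for finitely many runs. The probability that all these records occur is the same whether the runs use common labels or independent labels.*

*Proof.* Each record depends only on the edges incident to its nodes. These edge sets are disjoint. ∎

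The group $\Gamma$ has *at most cubic growth* if its balls of radius $n$ have $O(n^3)$ elements. We use the following consequences of Gromov's theorem and Varopoulos's inequalities; see [5, 15] and [16, Sections 3 and 14].

- If $\Gamma$ has at most cubic growth, it has a normal subgroup of finite index isomorphic to $\mathbb Z^d$ with $d\le3$.
- Otherwise, its balls of radius $n$ have at least $\lambda n^4$ elements, and every $\varphi\in\ell^1(\Gamma)$ satisfies the Nash inequality

$$\|\varphi\|_2^3\le C\|\varphi\|_1\sum_{a\in A}\|\varphi*\delta_a-\varphi\|_2^2. \tag{6.1}$$

Here $*$ is convolution and $\delta_a$ is the unit mass at $a$.

**6.2. At most cubic growth.** Touching does not force two runs to merge, since the edge between them may be expensive. We therefore bring them close together, at clean tips, before they touch.

PROPOSITION 6.2. *If $\Gamma$ has at most cubic growth, there is $\alpha>0$ such that $\mathbb P(J(x)\cap J(y)\ne\emptyset)\ge\alpha$ for all nodes $x,y$ of equal height.*

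*Proof.* We may assume that $h(x)=h(y)=0$. Let $\Gamma_0\cong\mathbb Z^d$ be normal of finite index. Then $\Lambda=\Gamma_0\cap\ker h$ is isomorphic to $\mathbb Z^\ell$, where $\ell=d-1\le2$. A *word* will mean a product of elements of $A$ without inverses. It describes a rising path whose length is its height.

*Step 1: Paths for steering.* We claim that every element of $\Gamma_0$ has the form $\sigma'\sigma^{-1}$ for words $\sigma,\sigma'\in\Gamma_0$. Since $\Gamma/\Gamma_0$ is finite, each coset $g$ has a word representative $t_g$. We represent the trivial coset by the empty word. By Schreier's lemma, $\Gamma_0$ is generated by the elements
$$t_g\,a\,t_{ga}^{-1}=(t_g\,a\,t')(t_{ga}\,t')^{-1},\qquad t'=t_{(ga)^{-1}}.$$
These have the claimed form, and the claim follows because $\Gamma_0$ is abelian.

For $z\in\ker h$, choose a word $t$ with $zt\in\Gamma_0$, and write $zt=\sigma'\sigma^{-1}$. The words $w_z=\sigma'$ and $w'_z=t\sigma$ satisfy $w_z=zw'_z$ and have equal length. Hence two nodes with *relative position* $x^{-1}y=z$ have rising paths to the common node $xw_z=yw'_z$. When steering along two such paths, we cut them at their first common node.

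Fix representatives $z$ of the finitely many cosets of $\Lambda$ in $\ker h$. If $x^{-1}y\in\Lambda z$, then $(xw_z)^{-1}yw'_z\in\Lambda$, because $\Lambda$ is normal in $\Gamma$. So, with probability bounded below, steering either makes the runs meet or gives clean tips with relative position in $\Lambda$. By Lemma 3.3(a), it suffices to treat distinct $x,y$ with $x^{-1}y\in\Lambda$. In particular, we may assume $\ell\in\{1,2\}$.

*Step 2: A symmetric random walk.* Give the two runs independent labels and work under $\widehat{\mathbb P}$. Group their pieces into *rounds*, ending a round at each renewal where both total displacements lie in $\Gamma_0$. The rounds are i.i.d. The number of pieces in a round is a return time of a random walk on the finite group $(\Gamma/\Gamma_0)^2$, so it has exponential tails. Therefore the total number $W_i$ of nodes in round $i$ has all moments.

Let $Z_i\in\Lambda$ be the relative position after $i$ rounds. In additive notation, $Z_i-Z_{i-1}$ is the difference of the two displacements in round $i$. These increments are i.i.d. and have all moments. Exchanging the runs shows that they are symmetric.

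The walk $(Z_i)$ is irreducible. Indeed, any $z\in\Lambda$ equals $\sigma'\sigma^{-1}$ for two words in $\Gamma_0$ of equal length. With positive probability, one-edge pieces spell these words, and they then fill a whole number of rounds. A centered walk with finite variance on $\mathbb Z$ or $\mathbb Z^2$ is recurrent [13]. Choose a Euclidean norm in which the covariance is the identity. For every $b>0$, the time $N=\inf\{i:|Z_i|\le b\}$ is then almost surely finite.

*Step 3: Approaching without touching.* Put $\psi(z)=\min\{1,1/|z|\}$, and let $\zeta$ be an increment. Apply Taylor's formula on $\{|\zeta|\le|z|/2\}$, and use the moment bounds on the complement. This gives
$$\widehat{\mathbb E}\psi(z+\zeta)-\psi(z)=\frac{3-\ell}{2}|z|^{-3}+O(|z|^{-4}).$$
If $b$ is large, the right side is at least $|z|^{-3}/4$ for $|z|>b$. Since $0\le\psi\le1$, optional stopping yields

$$\widehat{\mathbb E}\sum_{i<N}|Z_i|^{-3}\le4, \tag{6.2}$$

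uniformly in $Z_0$.

Suppose the two parts of round $i+1$ are not separated. Then their starting nodes are within graph distance $W_{i+1}$. The word metric of $\Gamma$ is comparable to a norm on its finite-index subgroup $\Gamma_0$, so $|Z_i|\le CW_{i+1}$. Given the earlier rounds, this has probability at most $C|Z_i|^{-4}$. By (6.2), the probability that it happens for some $i<N$ is at most $4C/b$. Fix $b$ so that this is at most $1/2$.

Equal or adjacent nodes have heights within the range of a single round. Thus, with $\widehat{\mathbb P}$-probability at least $1/2$, the two runs are separated through the end of round $N$.

*Step 4: Returning to common labels.* For independent labels, we have shown that with probability at least $\rho^2/2$ there is a height $n$ such that

- both runs reach height $n$ without returning;
- their records up to their tips at height $n$ are separated;
- these tips are clean, with relative position in $Q=\{z\in\Lambda:|z|\le b\}$.

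Partition this event according to the least such $n$ and the two records. By Lemma 6.1, it has the same probability for common labels.

The least such $n$ is a stopping time for $(\mathcal U_n)$, and $Q$ is finite. Steering along $w_z$ and $w'_z$ now makes the runs meet before either returns, with conditional probability bounded below. ∎

**6.3. Faster growth.** In the remaining case, a first-moment estimate keeps the runs apart.

PROPOSITION 6.3. *Suppose that $\Gamma$ does not have at most cubic growth. For every $r$, there are nodes $x_1,\dots,x_r$ of height $0$ such that, with positive probability, all the events $D_{x_i}$ occur and the sets $J(x_i)$ are pairwise disjoint.*

*Proof.* Consider one run under $\widehat{\mathbb P}$. Let $\mu$ be the law of the displacement of a piece, and put $\gamma=\sum_{i\ge0}\mu^{*i}$. Heights increase strictly between renewals, so $\sum_{h(z)=n}\gamma(z)\le1$. We first show that

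$$\gamma(z)\le C(1+h(z))^{-4/3}. \tag{6.3}$$

Put $\nu=(\delta_o+\mu)/2$, so that $\gamma=\frac12\sum_{t\ge0}\nu^{*t}$. The support of $\nu$ contains $o$ and $A$. For a probability vector $\varphi$, inequality (6.1) gives
$$\|\varphi\|_2^2-\|\varphi*\nu\|_2^2=\frac12\sum_{y,z}\nu(y)\nu(z)\|\varphi*\delta_y-\varphi*\delta_z\|_2^2\ge\lambda\|\varphi\|_2^3.$$
Iterating gives $\|\nu^{*t}\|_2^2\le C(1+t)^{-2}$. Splitting the convolution into two halves and applying the Cauchy–Schwarz inequality gives $\|\nu^{*t}\|_\infty\le C(1+t)^{-2}$.

Let $m>0$ be the mean height under $\nu$, and let $n=h(z)$ be large. The terms $\nu^{*t}(z)$ with $|tm-n|\le n^{2/3}$ sum to $O(n^{-4/3})$. For the remaining terms, $tm\le2|tm-n|^{3/2}$. The twelfth-moment bound for centered i.i.d. sums then gives
$$\nu^{*t}(z)\le Ct^6|tm-n|^{-12}\le C|tm-n|^{-3}.$$
These terms also sum to $O(n^{-4/3})$, which proves (6.3).

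Let $f(z)$ be the probability that the first piece contains $z$, and let $g(z)$ be the probability that the whole run does. Then $g\le\gamma*f$. Proposition 5.2 gives $\sum_zf(z)(1+h(z))^{4/3}<\infty$. Also, $1+h(yz)\le(1+h(y))(1+h(z))$ for nodes $y,z$. Therefore

$$\sum_{h(z)=n}g(z)\le C,\qquad g(z)\le C(1+h(z))^{-4/3}. \tag{6.4}$$

Now take two independent runs from nodes of height $0$, each conditioned not to return. Count the pairs of equal or adjacent nodes, one from each run, whose first member is above height $H$. By (6.4), the expected count is at most $C\sum_{n>H}n^{-4/3}$. This tends to zero as $H\to\infty$, uniformly in the starting nodes.

For fixed $H$, each run has finitely many nodes of height at most $H+1$. So the probability of a contact at these heights tends to zero as the starting nodes move apart. Hence the probability that the two runs are separated tends to one.

The kernel of $h$ is infinite, since otherwise $\Gamma$ has linear growth. We can therefore choose $x_1,\dots,x_r$ so that the independent conditioned runs are pairwise separated with probability at least $1/2$. Without conditioning, they are separated and never return with probability at least $\rho^r/2$. Apply Lemma 6.1 to the first $t$ steps and let $t\to\infty$. ∎

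## 7. Existence of a minimum spanning tree.

We pass from positive probability to probability one using the following consequence of Lévy's zero–one law. For any event $E$ determined by the labels,

$$\limsup_{n\to\infty}\mathbb P(E\mid\mathcal U_n)>0\ \text{ almost surely}\quad\Longrightarrow\quad\mathbb P(E)=1. \tag{7.1}$$

**7.1. Homogeneous networks.**

THEOREM 7.1. *Let $G$ be a homogeneous network with group $\Gamma$ and costs satisfying Assumption 2.*

*(a) If $\Gamma$ has at most cubic growth, then almost surely $F$ is connected and is the unique exchange-optimal spanning tree.*

*(b) Otherwise, almost surely $F$ has infinitely many components and no exchange-optimal spanning tree exists.*

*Proof.* (a) Fix nodes $u,v$, and let $E$ be the event that their runs meet. By Lemma 3.3(a) and Proposition 6.2, $\mathbb P(E\mid\mathcal U_n)\ge\alpha$ whenever both tips at height $n$ are clean. By Lemma 3.4, this happens infinitely often. Thus (7.1) gives $\mathbb P(E)=1$. By Lemma 4.1, $F$ is connected.

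(b) Fix $r$, and translate the nodes of Proposition 6.3 to height $n+1$. Their cleanness depends on labels of height $n$, and their upper runs depend on higher labels. So the conditional probability, given $\mathcal U_n$, that they are clean and have disjoint upper runs that never return is a positive constant. On this event, their runs equal their upper runs, and $F$ has at least $r$ components. Apply (7.1) for every $r$.

In both cases, the statement about optimal trees follows from Proposition 2.1. ∎

**7.2. Lattices.** We now return to summable costs and the setting of [12].

THEOREM 7.2. *Let $d\ge2$ and $0\le k\le d$, and give $\mathbb Z^k\times\mathbb N^{d-k}$ costs satisfying Assumption 2. Almost surely, the layered greedy algorithm converges edge by edge to $F$, and the number of components of $F$ is*
$$\begin{cases}2^k&\text{if }d\le3,\\ \infty&\text{if }d\ge4.\end{cases}$$
*Consequently, if $k=0$ and $d\le3$, then almost surely a unique MST exists and the algorithm converges to it. In every other case, almost surely no MST exists.*

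*Proof.* By Proposition 4.2 and Theorem 4.3, only the number of components remains to be found.

*Confinement.* In the half-space $\mathbb H_d$, define
$$\kappa(x)=\sup\{x_i-z_i:z\in J(x),\ 1\le i\le d\}.$$
Its law does not depend on $x$. We claim that it is almost surely finite. If the upper run returns, then $J(x)$ is finite. On $D_x$, apply Proposition 5.2 with one run. By symmetry under permutations of the coordinates, a piece has mean displacement $(\widehat{\mathbb E}R_1/d)(1,\dots,1)$. The size of the $i$th piece is almost surely $o(i)$. By the strong law of large numbers, every coordinate tends to infinity along the run. This proves the claim.

Give the edges of $\mathbb N^d$ the same labels in $\mathbb H_d$ and in $\mathbb L_{d,k}$. A node with positive coordinates has the same incident edges and costs in both graphs. Hence:

(C) *If every coordinate of $x$ exceeds $\kappa(x)$, then the upper runs from $x$ in the two graphs agree through the first return, and $J(x)$ lies in the open positive orthant.*

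*Upper bound for $d\le3$.* Let $\alpha$ be the constant of Proposition 6.2 for $\mathbb H_d$. Choose an integer $K\ge1$ with $\mathbb P(\kappa(0)\ge K)\le\alpha/4$. Fix $2^k+1$ nodes of $\mathbb L_{d,k}$. By Lemma 3.4, all their tips are clean at infinitely many heights.

At such a height, two tips lie in a common closed orthant. By reflection, we may take it to be the positive one. If these tips coincide, their runs have met. Otherwise, steer them along translates of a fixed rising path from $0$ to $(K,\dots,K)$. These translates are disjoint, and the new tips are clean, with all coordinates at least $K$.

By Proposition 6.2 and (C), the runs then meet with conditional probability at least $\alpha-2(\alpha/4)=\alpha/2$. By (7.1), almost surely two of the given nodes lie in one component. There are countably many choices of nodes, so $F$ has at most $2^k$ components.

*Lower bound in every dimension.* By Lemma 5.1 and the finiteness of $\kappa$, there is $K$ with $\mathbb P(D_0\cap\{\kappa(0)<K\})>0$ in $\mathbb H_d$. For each $n$, take a node $x$ of height greater than $n$ with all coordinates at least $K$. Given $\mathcal U_n$, with probability bounded below, $x$ is clean and its upper run never returns and stays in the open positive orthant.

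By Lemma 3.3(a) and (7.1), this open orthant almost surely contains a whole run. By reflection, so does each of the $2^k$ open orthants. These runs are disjoint, so Lemma 4.1 gives at least $2^k$ components.

*Lower bound for $d\ge4$.* Fix $r$, and take $x_1,\dots,x_r\in\mathbb H_d$ from Proposition 6.3. For large $K$, the event in that proposition still has positive probability when intersected with $\{\max_i\kappa(x_i)<K\}$. Translate the nodes by a multiple of $(1,\dots,1)$, so that their height exceeds $n$ and all their coordinates are at least $K$. Require also that they be clean.

By (C) and Lemma 3.3(a), their runs in $\mathbb L_{d,k}$ are pairwise disjoint with conditional probability, given $\mathcal U_n$, bounded below uniformly in $n$. By (7.1), $F$ almost surely has at least $r$ components, for every $r$. ∎

## 8. An application: Time-expanded networks.

Infinite-horizon planning models often copy a spatial network $H$ once for each period. The *time-expanded network* has nodes $(x,n)$, where $x$ is a node of $H$ and $n\in\mathbb N$. It joins $(x,n)$ to $(y,n+1)$ when $y=x$ or $y$ is adjacent to $x$. The height of $(x,n)$ is $n$.

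COROLLARY 8.1. *Let $H$ be a Cayley graph of a finitely generated group, and give its time-expanded network costs satisfying Assumption 2. An exchange-optimal spanning tree almost surely exists if simple random walk on $H$ is recurrent. It almost surely does not exist if the walk is transient.*

*Proof.* Let $\Theta$ be the group, and let $B$ consist of the identity, the generators, and their inverses. The time-expanded network is connected. It is the homogeneous network with $\Gamma=\Theta\times\mathbb Z$ and $A=B\times\{1\}$. The group $\Gamma$ has at most cubic growth exactly when $\Theta$ has at most quadratic growth. By Varopoulos's theorem [15, 16], this is equivalent to recurrence of $H$. Apply Theorem 7.1. ∎

Thus the time-expanded square grid has an exchange-optimal tree, while the time-expanded cubic grid does not. Changing the discount factor within $(0,1)$ alters neither conclusion.

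## 9. Conclusion.

For geometrically discounted i.i.d. costs with bounded, atomless labels, we have determined when an optimal spanning tree exists on the lattices $\mathbb Z^k\times\mathbb N^{d-k}$ and on all homogeneous networks. The answer depends only on the network. On the lattices, the layered greedy algorithm certifies individual edges quickly in every dimension. When its limit is disconnected, no other method can do better, since every minimizing sequence has the same limit.

Several questions remain. Our proofs use boundedness of the labels through (2.1), and our constants are not uniform as $\beta\uparrow1$. They therefore do not cover unbounded labels or polynomial discounting. We have also not estimated how high the MST path between two fixed nodes climbs, a quantity that enters the error bound in [12, Proposition 3.4]. The random walk comparison suggests tails of order $n^{-1/2}$ on $\mathbb N^2$ and $1/\log n$ on $\mathbb N^3$.

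## REFERENCES

[1] K. S. Alexander, *Percolation and minimal spanning forests in infinite graphs*, Ann. Probab., 23 (1995), pp. 87–104.

[2] M. Birkner, J. Černý, A. Depperschmidt, and N. Gantert, *Directed random walk on the backbone of an oriented percolation cluster*, Electron. J. Probab., 18 (2013), no. 80.

[3] J. T. Chayes, L. Chayes, and C. M. Newman, *The stochastic geometry of invasion percolation*, Comm. Math. Phys., 101 (1985), pp. 383–407.

[4] S. Gangopadhyay, R. Roy, and A. Sarkar, *Random oriented trees: A model of drainage networks*, Ann. Appl. Probab., 14 (2004), pp. 1242–1266.

[5] M. Gromov, *Groups of polynomial growth and expanding maps*, Publ. Math. IHÉS, 53 (1981), pp. 53–78.

[6] A. O. Ivanov and A. A. Tuzhilin, *Minimal spanning trees on infinite sets*, arXiv:1403.3831, 2014.

[7] T. S. Jackson and N. Read, *Theory of minimum spanning trees I: Mean-field theory and strongly disordered spin-glass model*, Phys. Rev. E, 81 (2010), 021130.

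[8] R. Lyons, Y. Peres, and O. Schramm, *Minimal spanning forests*, Ann. Probab., 34 (2006), pp. 1665–1692.

[9] P. Meakin, J. Feder, V. Frette, and T. Jøssang, *Invasion percolation in a destabilizing gradient*, Phys. Rev. A, 46 (1992), pp. 3357–3368.

[10] C. M. Newman and D. L. Stein, *Ground-state structure in a highly disordered spin-glass model*, J. Stat. Phys., 82 (1996), pp. 1113–1132.

[11] C. M. Newman, V. Tassion, and W. Wu, *Critical percolation and the minimal spanning tree in slabs*, arXiv:1512.09107.

[12] C. T. Ryan, R. L. Smith, and M. A. Epelman, *Minimum spanning trees in infinite graphs: Theory and algorithms*, manuscript, 2023.

[13] F. Spitzer, *Principles of Random Walk*, 2nd ed., Springer, 1976.

[14] A.-S. Sznitman and M. Zerner, *A law of large numbers for random walks in random environment*, Ann. Probab., 27 (1999), pp. 1851–1869.

[15] N. Th. Varopoulos, L. Saloff-Coste, and T. Coulhon, *Analysis and Geometry on Groups*, Cambridge University Press, 1992.

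[16] W. Woess, *Random Walks on Infinite Graphs and Groups*, Cambridge University Press, 2000.

[17] *The minimal spanning forest is disconnected in high dimensions*, preprint, arXiv:2612.09960, 2026.
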